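# Strong Gaussian approximation of empirical risk minimizers under random entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ be a uniformly bounded class of functions whose random $L_1$ entropy at scale $\varphi_n/n$ is $O(\varphi_n)$ with high probability, where $\varphi_n=n^\alpha$, $\alpha<1/2$, or $\varphi_n=\log^\rho n$, $\rho\ge1$. Given a deterministic drift and a minimizer of the drifted empirical process, we construct a Brownian bridge that depends on both. With probability $1-n^{-\lambda}$, the two processes differ by $O(n^{-1/2}\varphi_n\log^4n)$ at the minimizer, and so do their drifted infima. No convexity, margin or nondegeneracy condition is needed. For $\varphi_n=n^\alpha$ this rate is optimal in the worst case, up to the logarithm, whereas the whole process can in general be coupled only at a logarithmic rate. We deduce bounds on the distance between empirical and Gaussian minimizers. The proofs rest on a Gaussian approximation of first passage indices for sums of independent bounded vectors, with an error logarithmic in the dimension.

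*MSC:* primary 60F17; secondary 60G15; 62G20

*Keywords:* Empirical risk minimization; Gaussian coupling; Random entropy; Log-concavity

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with common law $P$ on a measurable space $(\mathcal X,\mathcal A)$, and let $P_n$ be the empirical measure of the first $n$. For a uniformly bounded class $\mathcal F$ of measurable real functions, write

$$\alpha_n(f)=\sqrt n\,(P_nf-Pf),\qquad f\in\mathcal F .$$

The $P$-Brownian bridge $B$ is the centered Gaussian process with the same covariance. Its canonical semi-metric is $d(f,g)=\operatorname{Var}_P(f-g)^{1/2}$. The classical problem of Gaussian approximation asks for a version $B_n$ of $B$, defined together with the sample, such that

$$\mathbb P\big(\|\alpha_n-B_n\|_{\mathcal F}\ge\sigma v_n\big)\le n^{-\lambda}.\tag{1}$$

For half-lines, Komlós, Major and Tusnády [17] obtained $v_n=n^{-1/2}\log n$. Massart [18], Rio [21] and Koltchinskii [16] reached polynomial rates for larger classes by combining entropy with geometric regularity. Dudley and Philipp [10] and Berthet and Mason [3] used entropy alone. Settati [22] worked under a random entropy condition close to that of Giné and Zinn [11]. When the random entropy is of order $\varphi_n=n^\alpha$, $\alpha<1/2$, he obtained $v_n=(\log n)^{-(1-2\alpha)/(2\alpha)}$.

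One motivation given in [22] is M-estimation. A penalized empirical risk minimizer $\hat f$ minimizes $\alpha_n+c$, where $c(f)=\sqrt n(Pf+\operatorname{pen}(f))$. By (1) it also minimizes $B_n+c$ up to $2\sigma v_n$, so its study becomes a Gaussian problem. However, the increments of the criterion that matter in estimation are polynomially small, and a logarithmic $v_n$ is too coarse to see them. A better coupling of the processes cannot repair this, as Remark 5.1 shows.

In this paper we show that the consequences of (1) for the minimizer hold at a polynomial rate all the same. Under the conditions of [22], recalled in Section 2, for each $c$ and each minimizer $\hat f$ there is a bridge $B_n$ such that, with probability at least $1-n^{-\lambda}$,

$$\mathcal E_n:=\big|\alpha_n(\hat f)-B_n(\hat f)\big|+\Big|\inf_{\mathcal F}(\alpha_n+c)-\inf_{\mathcal F}(B_n+c)\Big|\le\sigma\,\frac{\varphi_n\log^4n}{\sqrt n}.\tag{2}$$

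Thus the minimizer and the minimum are approximated jointly. For every uniformly bounded, pointwise measurable VC-subgraph class and every $P$, the rate is that of [17] up to logarithms.

Let us compare (2) with earlier work on estimators. The argmax theory of Kim and Pollard [15] needs a limit process and gives no rate. Han and Kato [12] proved Berry–Esseen bounds for the cube root asymptotics of isotonic regression. Caponnetto and Rakhlin [4] studied the stability of minimizers over Donsker classes. Imaizumi and Otsu [14] approximated the law of a general M-estimator by that of a Gaussian maximizer, under a nondegeneracy condition on the covariance and at slower rates. They build on the smooth maximum method of Chernozhukov, Chetverikov and Kato [5,6], which concerns the value of a supremum.

The closest recent results are the sharp central limit theorems for rectangles with arbitrary correlations [7,25]. For a single rectangle we claim nothing new. Our problem is different, because the event that $\hat f$ lies in a given set is a union of as many as $e^{\varphi_n}$ polyhedra. One cannot afford to add up their errors.

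We use smoothing and interpolation, as in [5], with a moving drift that absorbs the interpolation error. The main step is Lemma 4.4. It controls, in relative terms, the effect of a dilation on the Gaussian measure of such a union. Section 3 contains the results, Section 4 the finite-dimensional inequality behind them, and Section 5 the remaining proofs.

## 2. Preliminaries

### 2.1. Entropy and minimizers

Let $H_{n,1}(\mathcal F,\varepsilon)$ and $H_2(\mathcal F,\varepsilon)$ be the logarithms of the $\varepsilon$-covering numbers of $\mathcal F$ in $L_1(P_n)$ and $L_2(P)$. For $\mathcal G\subset\mathcal F$ put $w(\mathcal G)=E\sup_{f\in\mathcal G}B(f)$.

A *drift* is a deterministic function $c:\mathcal F\to(-\infty,+\infty]$ that is bounded below and not identically infinite. It may depend on $n$. For $\eta\ge0$, an *$\eta$-minimizer* of $\alpha_n+c$ is a Borel random element $\hat f$ of $(\mathcal F,L_2(P))$ such that

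$$\alpha_n(\hat f)+c(\hat f)\le\inf_{\mathcal F}(\alpha_n+c)+\eta .$$

The same definition applies to $B+c$. For any $\eta$-minimizer, $\mathcal E_n$ denotes the quantity defined in (2). Events not known to be measurable are given their outer probability.

The letter $C$ stands for absolute constants. The letter $\sigma$ stands for constants that may depend on $\mathcal F$, $P$ and the fixed parameters of a statement, but not on $n$, $c$, $\eta$ or $\hat f$. Both may change from line to line.

### 2.2. Basic assumptions

We use the conditions of [22].

**(F.1)** $|f|\le M$ for all $f\in\mathcal F$.

**(F.2)** Every $f\in\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass.

**(F.3)** Either $\varphi_n=n^\alpha$ with $0<\alpha<1/2$, or $\varphi_n=\log^\rho n$ with $\rho\ge1$. For each $\lambda>0$ there is $\sigma_0$ such that, for $n\ge3$,

$$\mathbb P\big(H_{n,1}(\mathcal F,\sigma_0\varphi_n/n)\ge\sigma_0\varphi_n\big)\le n^{-\lambda}.$$

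A bounded VC-subgraph class satisfies (F.3) with $\varphi_n=\log n$; see [24, Theorem 2.6.7]. If the $L_1(P)$ bracketing entropy of a bounded class is $O(\varepsilon^{-\alpha/(1-\alpha)})$, then (F.3) holds with $\varphi_n=n^\alpha$; see [22, Assertion 2].

### 2.3. Consequences of the conditions

**Lemma 2.1.** *Assume* (F.1)–(F.3).

(i) *As $\varepsilon\to0$, $H_2(\mathcal F,\varepsilon)$ is $O(\varepsilon^{-2\alpha/(1-\alpha)})$ or $O(\log^\rho(1/\varepsilon))$, according to the form of $\varphi_n$. In particular, $B$ has a version with bounded, uniformly continuous paths, which we always use.*

(ii) *For each $\lambda>0$ there is $\sigma$ such that, for $n\ge3$, some Borel map $\Pi:\mathcal F\to\mathcal F$ with at most $e^{\sigma\varphi_n}$ values satisfies*

$$\mathbb P\Big(\|\alpha_n-\alpha_n\circ\Pi\|_{\mathcal F}>\frac{\sigma\varphi_n}{\sqrt n}\Big)\le n^{-\lambda},\qquad \mathbb P\Big(\|B-B\circ\Pi\|_{\mathcal F}>\frac{\sigma\varphi_n}{\sqrt n}\Big)\le n^{-\lambda}.$$

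**Proof.** Part (i) is [22, Assertions 3 and 4]. Let $\Pi$ project on a minimal $\sqrt{\varphi_n/n}$-net in $L_2(P)$. The first bound in (ii) is [22, (29)], which goes back to [11,16]. The second follows from (i) and the inequalities of Dudley and Borell [24, Corollary 2.2.8 and Proposition A.2.1]. □

The next lemma quantifies the uniqueness of the Gaussian minimizer. Related statements appear in [2,4,15]. Put

$$\mathcal M(s)=\{f\in\mathcal F:\ B(f)+c(f)\le\inf\nolimits_{\mathcal F}(B+c)+s\}.$$

**Lemma 2.2.** *Let $B$ have bounded, uniformly continuous paths. For any drift, any $\mathcal G\subset\mathcal F$ and $r,s>0$,*

$$\mathbb P\big(\exists f,g\in\mathcal M(s)\cap\mathcal G:\ d(f,g)\ge r\big)\le4\pi\,s\,w(\mathcal G)/r^2 .$$

**Proof.** We may assume that $c$ is finite somewhere on $\mathcal G$. Let $m(z)=\inf_{\mathcal G}(z+c)$, let $B'$ be an independent copy of $B$, and put

$$R=m(B)-E[m(B+\varepsilon B')\mid B].$$

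Since $m$ is concave, $R\ge0$. Since $B+\varepsilon B'$ has the law of $\sqrt{1+\varepsilon^2}\,B$,

$$ER\le(\sqrt{1+\varepsilon^2}-1)\,w(\mathcal G)\le\varepsilon^2w(\mathcal G)/2 .$$

For fixed $f,g$ we have $E\min(B'(f),B'(g))=-d(f,g)/\sqrt{2\pi}$. On the event in question, therefore, $R\ge\varepsilon r/\sqrt{2\pi}-s$. Take $\varepsilon=2\sqrt{2\pi}\,s/r$ and apply Markov's inequality. □

## 3. Main results

From now on,

$$v_n=n^{-1/2}\varphi_n\log^4n .$$

**Theorem 3.1.** *Assume* (F.1)–(F.3) *and let $\lambda>0$. There is $\sigma$ with the following property. For any $n\ge3$, any drift $c$ and any $\eta$-minimizer $\hat f$ of $\alpha_n+c$, there is a coupling of $(X_1,\dots,X_n,\hat f)$ with a version $B_n$ of $B$ such that*

$$\mathbb P\big(\mathcal E_n>\sigma(v_n+\eta)\big)\le n^{-\lambda}.$$

The coupling depends on $c$ and $\hat f$, but the constant does not. By the definition of $\mathcal E_n$,

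$$\hat f\in\mathcal M(\eta+\mathcal E_n),\tag{3}$$

where $\mathcal M$ is formed with $B_n$. Lemma 2.2 then gives the following bound at once.

**Corollary 3.2.** *In Theorem 3.1, let $\tilde f$ be an $\eta$-minimizer of $B_n+c$. For all $r>0$ and $\mathcal G\subset\mathcal F$,*

$$\mathbb P\big(d(\hat f,\tilde f)\ge r,\ \hat f\in\mathcal G,\ \tilde f\in\mathcal G\big)\le\sigma\,\frac{(v_n+\eta)\,w(\mathcal G)}{r^2}+n^{-\lambda}.$$

Take $\mathcal G=\mathcal F$, $\varphi_n=n^\alpha$ and $\eta\le v_n$. Then, uniformly over all drifts,

$$d(\hat f,\tilde f)=O_{\mathbb P}\big(n^{-(1-2\alpha)/4}\log^2n\big).$$

This holds even if the risk has many minimizers and $\hat f$ does not converge. Neither this power of $n$ nor the one in Theorem 3.1 can be improved.

**Theorem 3.3.** *For each $\alpha\in(0,1/2)$ there are $(\mathcal F,P)$ satisfying* (F.1)–(F.3) *with $\varphi_n=n^\alpha$, drifts $c_n$ admitting exact minimizers $\hat f$ and $\tilde f$, and $\varepsilon>0$, such that for all large $n$ and every coupling,*

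$$\mathbb P\big(d(\hat f,\tilde f)\ge\varepsilon n^{-(1-2\alpha)/4}\big)\ge\frac14,\qquad\mathbb P\big(\mathcal E_n\ge\varepsilon n^{\alpha-1/2}\big)\ge\frac18 .$$

We next consider margin conditions. In the two corollaries below, $c(f)=\sqrt n\,Pf$ and $\eta\le v_n$, and $\hat f,\tilde f$ are as in Corollary 3.2 with $\lambda=1$.

**Corollary 3.4.** *Assume* (F.1)–(F.3) *with $\varphi_n=n^\alpha$, and put $\zeta=\alpha/(1-\alpha)$. Suppose that for some $f^*\in\mathcal F$, $R>0$ and $\kappa>(1+\zeta^2)/(1-\zeta)$,*

$$d(f,f^*)^{2\kappa}\le R\,P(f-f^*),\qquad f\in\mathcal F .$$

*Then, with $\delta_n=n^{-1/(4\kappa-2+2\zeta)}$,*

$$d(\hat f,\tilde f)=O_{\mathbb P}\big((v_n\delta_n^{1-\zeta})^{1/2}\big)=o_{\mathbb P}(\delta_n).$$

Here $\delta_n$ is the usual bound on the estimation error $d(\hat f,f^*)$; see [19]. We do not claim that the restriction on $\kappa$ is sharp.

**Corollary 3.5.** *Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^m$ bounded, satisfy* (F.1)–(F.3) *with $\varphi_n=\log n$. Suppose that for some $\theta_0\in\Theta$, $R>0$ and all $\theta,\theta'\in\Theta$,*

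$$R^{-1}|\theta-\theta'|\le d(f_\theta,f_{\theta'})^2\le R|\theta-\theta'|,\qquad P(f_\theta-f_{\theta_0})\ge R^{-1}|\theta-\theta_0|^2 .$$

*Then the parameters $\hat\theta$ and $\tilde\theta$ of $\hat f$ and $\tilde f$ satisfy*

$$E\big|n^{1/3}(\hat\theta-\theta_0)-n^{1/3}(\tilde\theta-\theta_0)\big|\le\sigma\,n^{-1/3}\log^7n .$$

This is the setting of cube root asymptotics [15]. The power $n^{-1/3}$, found in [12] for isotonic regression in the Kolmogorov distance, holds here in the Wasserstein distance and in every fixed dimension. Our comparison is with the Gaussian minimizer for the same $n$, not with its limit law.

Finally, finite classes admit a Berry–Esseen bound in total variation.

**Theorem 3.6.** *Let $\mathcal F$ consist of $N\ge2$ functions satisfying* (F.1), *at mutual $d$-distances at least $r>0$. For any $n\ge3$, any drift and any exact minimizers,*

$$\sup_{A\subset\mathcal F}\big|\mathbb P(\hat f\in A)-\mathbb P(\tilde f\in A)\big|\le C\,\frac{M^2}{r^2}\,\frac{\log^{3/2}(Nn)\,\log^4n}{\sqrt n}.$$

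## 4. Proof of a more general result

### 4.1. General case

For $x\in\mathbb R^N$ and $s\ge0$, set $x_{N+1}=0$ and

$$\mathcal T_s(x)=\{j\in\{1,\dots,N+1\}:\ x_j\ge-s\ \text{ and }\ x_i\le s\text{ for all }i<j\}.$$

These are the indices at which the sequence $x$ first passes above zero, up to a tolerance $s$.

**Proposition 4.1.** *Let $Y_1,\dots,Y_n$ be independent centered vectors in $\mathbb R^N$ with $\|Y_i\|_\infty\le1$. Let $S$ be their sum and $G$ a centered Gaussian vector with the same covariance. Let $L\ge\log(3n)$ and*

$$\beta=CL^4(L+\log N),$$

*with $C$ a large absolute constant. For all $b\in\mathbb R^N$, $s\ge0$ and $A\subset\{1,\dots,N+1\}$,*

$$\mathbb P\big(\mathcal T_s(b+S)\cap A\ne\emptyset\big)\le\mathbb P\big(\mathcal T_{s+\beta}(b+G)\cap A\ne\emptyset\big)+e^{-L}.$$

No condition is put on the covariance, and the bound does not depend on the size of $A$. For classes of functions it has the following consequence.

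**Proposition 4.2.** *Assume* (F.1), *and let $B$ have bounded, uniformly continuous paths. Let $L\ge\log(3n)$ and $\phi\ge0$. Suppose that a Borel map $\Pi:\mathcal F\to\mathcal F$ with $N$ values satisfies*

$$\mathbb P(\|\alpha_n-\alpha_n\circ\Pi\|_{\mathcal F}>\phi)\le e^{-L},\qquad\mathbb P(\|B-B\circ\Pi\|_{\mathcal F}>\phi)\le e^{-L}.$$

*Then for any drift and any $\eta$-minimizer there is a coupling such that*

$$\mathbb P\Big(\mathcal E_n>C\Big(\eta+\phi+\frac{ML^4(L+\log N)}{\sqrt n}\Big)\Big)\le4e^{-L}.$$

### 4.2. Proof of Proposition 4.1

**Smoothing.** Put $x_0=0$ and, for $0\le i\le j\le N$,

$$Z_j(x)=\sum_{l=0}^je^{x_l},\qquad p_{ij}(x)=\frac{e^{x_i}}{Z_j(x)} .$$

A *monomial of degree $m$* is a product of $m$ functions $p_{ij}$. Monomials are log-concave and take values in $(0,1]$. With $v_0=0$,

$$Dp_{ij}[v]=p_{ij}\sum_{l=0}^jp_{lj}\,(v_i-v_l).\tag{4}$$

Define

$$\chi_j=\frac1{Z_{j-1}}-\frac1{Z_j}=p_{0,j-1}\,p_{jj}\quad(1\le j\le N),\qquad\chi_{N+1}=p_{0N},\qquad\psi=\sum_{j\in A}\chi_j .$$

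The $\chi_j$ sum to one. Let $h\in\mathbb R^N$ have $h_i=1$ for $i\in A$ and $h_i=-1$ otherwise. For $t\ge0$,

$$\begin{aligned}\mathcal T_s(x)\cap A\ne\emptyset&\ \Longrightarrow\ \psi(x+th)\ge1-(N+1)e^{s-t},\\ \mathcal T_s(x)\cap A=\emptyset&\ \Longrightarrow\ \psi(x+th)\le(N+1)e^{t-s}.\end{aligned}\tag{5}$$

To see this, evaluate everything at $y=x+th$. If $j\in\mathcal T_s(x)\cap A$, then $\chi_i\le e^{y_i}\le e^{s-t}$ for $i<j$ outside $A$. If also $j\le N$, then $\sum_{i>j}\chi_i=1/Z_j\le e^{s-t}$. This proves the first line. If $j\notin\mathcal T_s(x)$, then either $x_j<-s$ and $\chi_j\le e^{y_j}$, or $x_i>s$ for some $i<j$ and $\chi_j\le e^{-y_i}$. This proves the second.

The function $\chi_j$ does not depend on $x_i$ for $i>j$, and

$$-\partial_i\chi_j=\chi_j(p_{i,j-1}+p_{ij})\quad(i<j\le N),\qquad-\partial_i\chi_{N+1}=\chi_{N+1}p_{iN}.$$

Differentiate $\psi=\sum_{j\in A}\chi_j$ when $i\notin A$, and $\psi=1-\sum_{j\notin A}\chi_j$ when $i\in A$. In both cases $h_i\partial_i\psi$ is a sum of at most $2N$ monomials of degree at most three. Let $(\pi_\omega)$ be the list of these monomials over all $i$. It has at most $2N^2$ members, and

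$$Q:=\sum_\omega\pi_\omega=D\psi[h]\le2 .$$

Let $\Gamma$ be the square root of $n^{-1}\operatorname{Cov}(S)$. Its rows have Euclidean norm at most one. With $Z$ standard normal in $\mathbb R^N$, write $g_\tau(y)=Eg(y+\sqrt\tau\,\Gamma Z)$ for any function $g$, and abbreviate $q_\omega=(\pi_\omega)_\tau$. Then

$$2\partial_\tau g_\tau=\frac1n\sum_{i=1}^nE\,D^2g_\tau[Y_i,Y_i],\qquad\big|D^3\psi_\tau[v,\xi,\xi]\big|\le\|v\|_\infty\sum_\omega\big|D^2q_\omega[\xi,\xi]\big|.\tag{6}$$

A shift in the direction $h$ increases $\psi_\tau$ at speed $Q_\tau$. The next two lemmas bound the third derivatives by a multiple of that same speed.

**Lemma 4.3.** *Let $\pi$ be a monomial of degree at most three and $q=\pi_\tau$. For all $y,\xi\in\mathbb R^N$ and $\|v\|_\infty\le2$,*

$$\big|D^2q(y+v)[\xi,\xi]\big|\le C\Big(2\,\frac{(Dq(y)[\xi])^2}{q(y)}-D^2q(y)[\xi,\xi]\Big).$$

**Proof.** We use a variational form of Prékopa's theorem, in the manner of Helffer and Sjöstrand [13] and Ball, Barthe and Naor [1]. Put $V=-\log\pi$ and $W(z)=|z|^2/2+V(y+\sqrt\tau\,\Gamma z)$. Let $\mu_y$ be the probability measure with density proportional to $e^{-W}$. With the derivatives of $V$ taken at $y+\sqrt\tau\,\Gamma z$,

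$$\mathcal K_y(\xi):=-D^2\log q(y)[\xi,\xi]=\int D^2V[\xi,\xi]\,d\mu_y-\operatorname{Var}_{\mu_y}(DV[\xi]).$$

Let $\mathcal L=\Delta-\nabla W\cdot\nabla$. The functions $\mathcal Lg$, $g\in C_c^\infty(\mathbb R^N)$, are dense among the centered elements of $L_2(\mu_y)$; see [8]. Integration by parts gives

$$\int(\mathcal Lg)^2d\mu_y=\int\big(\|\nabla^2g\|_{HS}^2+D^2W[\nabla g,\nabla g]\big)d\mu_y .$$

Hence the variance of $F=DV[\xi]$ is the supremum over $g$ of $2\int\nabla F\cdot\nabla g\,d\mu_y-\int(\mathcal Lg)^2d\mu_y$. Completing the square, with $\xi_g=\xi-\sqrt\tau\,\Gamma\nabla g$, we get

$$\mathcal K_y(\xi)=\inf_{g\in C_c^\infty}\int\big(D^2V[\xi_g,\xi_g]+|\nabla g|^2+\|\nabla^2g\|_{HS}^2\big)\,d\mu_y .\tag{7}$$

The form $D^2V$ is a sum of at most three variances under the weights $(p_{lj})_{l\le j}$. A shift by $v$ changes each weight by a factor at most $e^4$. It therefore changes $q$, $\mu_y$ and $D^2V$ by bounded factors. By (7),

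$$0\le\mathcal K_{y+v}(\xi)\le C\,\mathcal K_y(\xi),\qquad\mathcal K_y(v)\le C .$$

Apply the Cauchy–Schwarz inequality for the forms $\mathcal K$ along the segment from $y$ to $y+v$. It yields

$$|D\log q(y+v)[\xi]-D\log q(y)[\xi]|\le C\,\mathcal K_y(\xi)^{1/2}.$$

Since $D^2q[\xi,\xi]=q\,\{(D\log q[\xi])^2-\mathcal K(\xi)\}$, we conclude that

$$|D^2q(y+v)[\xi,\xi]|\le C\,q(y)\big\{(D\log q(y)[\xi])^2+\mathcal K_y(\xi)\big\},$$

which is the assertion. □

Dilations of a single polytope are controlled by the estimates of Nazarov [20]; see also [9]. Here we need a bound relative to $Q_\tau$ that remains linear in $\log N$, although $Q$ has many terms of very small mass.

**Lemma 4.4.** *Let $k\ge2$ be an integer, $u=k+\log(N+1)$ and $1\le\tau\le e^k$. For all $y$,*

$$-\tau\,\partial_\tau Q_\tau(y)\le Ck^3u\,\big(Q_\tau(y)+2^{-k}\big).$$

**Proof.** Fix $y$ and $\tau$, and regard functions of $x$ as functions of $z$ through $x=y+\sqrt\tau\,\Gamma z$. For $|\delta|\le1/4$ write $\langle g\rangle=Eg(e^{-\delta}Z)$. Put $F(\delta)=\langle Q\rangle$, so that

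$$F(0)=Q_\tau(y),\qquad F'(0)=-2\tau\,\partial_\tau Q_\tau(y).$$

With a large absolute constant $C_0$, let

$$U=C_0ku,\qquad K=2U(k+3)+k,\qquad\mathcal D=\frac d{d\delta}+K+2Ue^{2\delta}.$$

We first prove that

$$\mathcal D^mF(\delta)\ge-e^{-k},\qquad0\le m\le k,\quad|\delta|\le1/4 .\tag{8}$$

*Step 1: centers.* For a monomial $\pi$, let $E_\pi=\{z:\pi\ge e^{-U}\}$, a closed convex set. Call $\pi$ *heavy* if $E_\pi$ contains a point $a$ with $|a|^2\le2U$, and fix such a point as its center. Otherwise call $\pi$ *light* and give it the center $a=0$. In the light case $E_\pi$ lies in a half-space at distance $\sqrt{2U}$ from the origin, so

$$\langle\pi^2\rangle\le e^{-U}+e^{-U/2}.\tag{9}$$

*Step 2: expansion.* A *term of order $m$* is a function of $\delta$ of the form

$$e^{2\nu\delta}\langle\pi\,\Lambda_1\cdots\Lambda_m\rangle,$$

where $0\le\nu\le m$, $\pi$ is a monomial of degree at most $m+3$, and the $\Lambda_r$ are affine functions of $z$ that do not depend on $\delta$. The function $F$ is a sum of at most $2N^2$ terms of order zero.

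For any point $a$, Gaussian integration by parts gives

$$\frac d{d\delta}\langle g\rangle=-\langle z\cdot\nabla g\rangle=-\langle(z-a)\cdot\nabla g\rangle-e^{2\delta}\langle(a\cdot z)\,g\rangle .$$

Apply this to a term of order $m<k$, with $a$ the center of its monomial. Use (4), the identity $\sum_{l\le j}p_{lj}=1$, and $-(z-a)\cdot\nabla\Lambda_r=\Lambda_r(a)-\Lambda_r$. The image of the term under $\mathcal D$ is then the sum of the following terms of order $m+1$.

- (a) For each factor $p_{ij}$ of $\pi$ and each $0\le l\le j$, replace $\pi$ by $\pi p_{lj}$ and insert the factor $2U+(x_l-x_i)(z)-(x_l-x_i)(a)$.
- (b) For each $r\le m$, replace $\Lambda_r$ by the constant $\Lambda_r(a)$ and insert the factor $1$.
- (c) Increase $\nu$ by one and insert the factor $2U-a\cdot z$.
- (d) Insert the nonnegative constant factor $K+2\nu-m-2U\deg\pi$.

Thus, for $m\le k$, $\mathcal D^mF$ is a sum of at most $2N^2(CkN)^k$ terms. Every affine factor that occurs has its value at zero and the norm of its gradient bounded by $CkU\sqrt\tau$. By Hölder's inequality,

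$$\langle(\Lambda_1\cdots\Lambda_m)^2\rangle^{1/2}\le(Ck^{3/2}U\sqrt\tau)^k.\tag{10}$$

*Step 3: signs.* We claim that in a term whose monomial $\pi$ is heavy, each affine factor is of one of two kinds. Either it is nonnegative on $E_\pi$, or it equals $2U-a'\cdot z$ with $|a'|^2\le2U$.

We argue by induction. The set $E_\pi$ can only shrink from a term to its successors, so the predecessor of a heavy term is heavy. Factors of both kinds are nonnegative at the center of a heavy monomial, which settles (b). Cases (c) and (d) are clear. In case (a), $x_l-x_i=\log(p_{lj}/p_{ij})$, so the new factor is at least

$$2U+\log p_{lj}(z)+\log p_{ij}(a).$$

This is nonnegative on $E_{\pi p_{lj}}$, because $p_{lj}(z)\ge e^{-U}$ there and $p_{ij}(a)\ge\pi(a)\ge e^{-U}$. The claim follows.

The integrand of a heavy term is therefore nonnegative outside the union $\mathcal N$ of $E_\pi^c$ and at most $k$ half-spaces $\{a'\cdot z>2U\}$. Moreover,

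$$\langle\pi^21_{\mathcal N}\rangle\le(k+1)e^{-U/2}.$$

For light terms we use (9) instead. The Cauchy–Schwarz inequality, (10) and $\tau\le e^k$ now give

$$\mathcal D^mF\ge-2N^2\big(Ck^{5/2}NU\sqrt\tau\big)^k\sqrt{k+1}\,e^{-U/4}\ge-\exp\big(Ck(u+\log C_0)-C_0ku/4\big).$$

For $C_0$ large this proves (8).

*Step 4: conclusion.* Let $\gamma(\delta)=K\delta+U(e^{2\delta}-1)$, so that $(e^\gamma F)^{(m)}=e^\gamma\mathcal D^mF$. Put $\delta_0=1/(kU)$. Then $|\gamma|\le C$ on $[-\delta_0,\delta_0]$. By (8), for a suitable absolute constant $C'$, the function

$$\Phi(t)=(e^\gamma F)(t\delta_0)+C'e^{t-k},\qquad-1\le t\le1,$$

has nonnegative derivatives of all orders up to $k$. Since $Q\le2$, it is bounded by $C$. Taylor's formula reads

$$\Phi(t)=\sum_{m<k}a_m(t+1)^m+\int_{-1}^t\frac{(t-s)^{k-1}}{(k-1)!}\,\Phi^{(k)}(s)\,ds,\qquad a_m\ge0 .$$

Differentiate at $t=0$. The polynomial contributes at most $k\Phi(0)$. For $-1\le s\le0$ we have $(-s)^{k-2}\le2^{2-k}(1-s)^{k-1}$, so the integral contributes at most $k2^{2-k}\Phi(1)$. Hence

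$$F'(0)\le\delta_0^{-1}\Phi'(0)\le Ck^2U\big(F(0)+2^{-k}\big).\qquad\square$$

**The third order term.** Let $k=\lceil C_2L\rceil$, with $C_2$ a large absolute constant, and let $u=k+\log(N+1)$. Take $1\le\tau\le n+1$.

Since $0\le\pi_\omega\le1$, Jensen's inequality gives, for a unit vector $\theta$ and $t>0$,

$$\exp\big(t\,E[(\theta\cdot Z)\pi_\omega]/q_\omega\big)\le e^{t^2/2}/q_\omega .$$

Here $\pi_\omega$ is evaluated at $y+\sqrt\tau\,\Gamma Z$. Optimizing over $t$ and $\theta$, we get

$$\frac1n\sum_iE(Dq_\omega[Y_i])^2=\frac1\tau\,\big|E[Z\pi_\omega]\big|^2\le\frac2\tau\,q_\omega^2\log\frac1{q_\omega}.$$

The inequality $q\log(1/q)\le3uq+e^{-3u}$ gives $\sum_\omega q_\omega\log(1/q_\omega)\le3uQ_\tau+2e^{-k}$. Combining these bounds with (6) and Lemmas 4.3 and 4.4, we obtain for all $y$

$$\frac1n\sum_{i=1}^nE\sup_{\|v\|_\infty\le2}\big|D^2\psi_\tau(y+v)[Y_i,Y_i]-D^2\psi_\tau(y)[Y_i,Y_i]\big|\le\frac{R}\tau\big(Q_\tau(y)+2^{-k}\big),\tag{11}$$

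where $R=C_1k^3u$ and $C_1$ is absolute.

**Interpolation.** For $0\le\theta\le1$ put

$$\tau=1+n(1-\theta),\qquad y=b+\sqrt\theta\,S+(s+2u+R\log\tau)\,h,\qquad I(\theta)=E\psi_\tau(y).$$

Let $(Y_i')$ be an independent copy of $(Y_i)$. By (6),

$$I'(\theta)=\frac1{2\sqrt\theta}\sum_iE\,D\psi_\tau(y)[Y_i]-\frac12\sum_iE\,D^2\psi_\tau(y)[Y_i',Y_i']-\frac{nR}\tau\,EQ_\tau(y).$$

The vector $Y_i$ is centered and independent of $y-\sqrt\theta\,Y_i$. Expanding around that point and then replacing $Y_i$ by its copy gives

$$E\,D\psi_\tau(y)[Y_i]=\sqrt\theta\int_0^1E\,D^2\psi_\tau\big(y+\sqrt\theta(tY_i'-Y_i)\big)[Y_i',Y_i']\,dt .$$

Apply (11) conditionally on $y$. The last term of $I'$ absorbs the contribution of $Q_\tau$, so $I'(\theta)\le nR2^{-k}/\tau$. Hence

$$I(1)\le I(0)+R\,2^{-k}\log(n+1).$$

We have $\mathbb P(\|\Gamma Z\|_\infty>u)\le2e^{-k}$, and $\mathcal T_s(x)\subset\mathcal T_{s+u}(x+v)$ when $\|v\|_\infty\le u$. Put $\beta'=4u+R\log(n+1)$. By (5),

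$$\mathbb P(\mathcal T_s(b+S)\cap A\ne\emptyset)\le I(1)+3e^{-k},\qquad I(0)\le\mathbb P(\mathcal T_{s+\beta'}(b+G)\cap A\ne\emptyset)+3e^{-k}.$$

Suppose that $\log(N+1)\le n$. Then $u\le k+n$, and for $C_2$ large the total error $6e^{-k}+R2^{-k}\log(n+1)$ is at most $e^{-L}$. Since $\beta'\le CL^4(L+\log N)$, the proposition follows in this case.

If $\log(N+1)>n$, then $\|S\|_\infty\le u$ and $\mathbb P(\|G\|_\infty>2u)\le2e^{-k}$. The assertion then holds with $3u$ in place of $\beta$. □

### 4.3. Proof of Proposition 4.2

Let $f_1,\dots,f_N$ be the values of $\Pi$, and put $c_j=\inf\{c(f):\Pi f=f_j\}$. Discard the indices with $c_j=\infty$. After subtracting a constant from $c$, we may assume that $\min_jc_j=0$. Define

$$W_j=-\frac{\sqrt n}{2M}\big(\alpha_n(f_j)+c_j\big),\qquad\widetilde W_j=-\frac{\sqrt n}{2M}\big(B(f_j)+c_j\big),$$

and let $W^*$ and $\widetilde W^*$ be their maxima over $j$. Then $|W^*|\le n$. Define $J$ by $\Pi\hat f=f_J$, and let $\hat a=\lfloor W^*\rfloor$.

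List the pairs $(a,j)$, with $a\in\{-n,\dots,n+1\}$, in decreasing order of $a$. Let $x$ and $\tilde x$ be the vectors with coordinates $W_j-a$ and $\widetilde W_j-a$, taken in that order. They have the forms $b+S$ and $b+G$ of Proposition 4.1, in dimension at most $(2n+2)N$. The corresponding $\beta$ is at most $CL^4(L+\log N)$.

If $\|\alpha_n-\alpha_n\circ\Pi\|_{\mathcal F}\le\phi$, then $J$ minimizes $\alpha_n(f_j)+c_j$ up to $\eta+2\phi$. On this event,

$$T:=(\hat a,J)\in\mathcal T_s(x),\qquad s=1+\frac{\sqrt n\,(\eta+2\phi)}{2M}.$$

Put $\widetilde{\mathcal T}=\mathcal T_{s+\beta}(\tilde x)$. By Proposition 4.1, for every set $A$ of indices,

$$\mathbb P(T\in A)\le\mathbb P(\widetilde{\mathcal T}\cap A\ne\emptyset)+2e^{-L}.$$

Both $T$ and $\widetilde{\mathcal T}$ take finitely many values. By the max-flow min-cut theorem, that is, the finite form of Strassen's theorem [23], they have a coupling with $\mathbb P(T\notin\widetilde{\mathcal T})\le2e^{-L}$. Given such a pair, draw $(X_1,\dots,X_n,\hat f)$ from its conditional law given $T$, and $B_n$ from its conditional law given $\widetilde{\mathcal T}$.

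With probability at least $1-4e^{-L}$, both oscillations are at most $\phi$ and $T\in\widetilde{\mathcal T}$. Then $\widetilde W_J\ge\hat a-s-\beta$. All pairs $(\hat a+1,j)$ precede $T$, so also $\widetilde W^*\le\hat a+1+s+\beta$. The four numbers $W_J$, $W^*$, $\widetilde W_J$, $\widetilde W^*$ thus lie in one interval of length $2s+2\beta+1$. It follows that

$$\mathcal E_n\le4\phi+\frac{4M}{\sqrt n}\,(2s+2\beta+1).\qquad\square$$

## 5. Other proofs

### 5.1. Proofs of Theorems 3.1 and 3.6

For Theorem 3.1, apply Proposition 4.2 with $L=(\lambda+2)\log n$. Take $\Pi$ from Lemma 2.1(ii), with $\lambda+2$ in place of $\lambda$. Then $\phi=\sigma\varphi_n/\sqrt n$ and $L+\log N\le\sigma\varphi_n$.

For Theorem 3.6, take for $\Pi$ the identity, with $\phi=0$ and $L=2\log n$. By (3) and Lemma 2.2,

$$\mathbb P(\hat f\ne\tilde f)\le C\,\frac{M\log(Nn)\log^4n}{\sqrt n}\cdot\frac{w(\mathcal F)}{r^2}+\frac4{n^2}.$$

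It remains to use $w(\mathcal F)\le M\sqrt{2\log N}$ and $r\le2M$. □

### 5.2. Proofs of Corollaries 3.4 and 3.5

In both cases, by (3), $\hat f$ and $\tilde f$ lie in $\mathcal M(s)$ with probability at least $1-1/n$, where $s=\sigma v_n$.

**Proof of Corollary 3.4.** The condition on $\kappa$ is equivalent to

$$\frac{1-\zeta}{2(1+\zeta)}>\frac{1+\zeta}{4\kappa-2+2\zeta},$$

so $v_n=o(\delta_n^{1+\zeta})$. Let $\mathcal G_\delta=\{f:d(f,f^*)\le\delta\}$. Lemma 2.1(i) and Dudley's bound give $w(\mathcal G_\delta)\le\sigma\delta^{1-\zeta}$. If $\mathcal M(s)$ meets $\mathcal G_\delta\setminus\mathcal G_{\delta/2}$, then

$$\sup_{f\in\mathcal G_\delta}\big(B_n(f^*)-B_n(f)\big)\ge R^{-1}\sqrt n\,(\delta/2)^{2\kappa}-s .$$

Note that $\sqrt n\,\delta_n^{2\kappa}=\delta_n^{1-\zeta}$. For large $n$ and $\delta=2^i\delta_n$, $i\ge1$, Markov's inequality bounds the probability of this event by $\sigma2^{-i(2\kappa-1+\zeta)}$. Hence $\mathcal M(s)\subset\mathcal G_{A\delta_n}$ with probability arbitrarily close to one when $A$ is large. Apply Corollary 3.2 with $\mathcal G=\mathcal G_{A\delta_n}$. □

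**Proof of Corollary 3.5.** Now let $\mathcal G_t=\{f_\theta:|\theta-\theta_0|\le t\}$. Dudley's bound gives $w(\mathcal G_t)\le\sigma\sqrt t$. Put $t_n=A(n^{-1}\log n)^{1/3}$. For large $n$ and $t\ge t_n$, Borell's inequality shows that $\mathcal M(s)$ meets $\mathcal G_t\setminus\mathcal G_{t/2}$ with probability at most $\exp(-nt^3/\sigma)$.

Summing over dyadic $t$, we get $\mathbb P(\mathcal M(s)\not\subset\mathcal G_{t_n})\le1/n$ for $A$ large. Corollary 3.2 then gives

$$\mathbb P(|\hat\theta-\tilde\theta|\ge x)\le\sigma v_n\sqrt{t_n}/x+3/n,\qquad x>0 .$$

Since $\Theta$ is bounded, integration yields $E|\hat\theta-\tilde\theta|\le\sigma v_n\sqrt{t_n}\log n\le\sigma n^{-2/3}\log^7n$. □

### 5.3. Proof of Theorem 3.3

Let $X=(\xi,\iota)$, where $\xi$ is a random sign and $\iota$ is an independent positive integer with $p_i=\mathbb P(\iota=i)$ proportional to $i^{-1/\alpha}$. Let $\mathcal F$ consist of the functions

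$$f_{\theta,D}=\theta\xi+1_D(\iota),\qquad|\theta|\le1,\quad D\text{ finite}.$$

Conditions (F.1) and (F.2) are clear. The number of distinct values of $\iota$ in the sample is at most $n^\alpha$ plus the number of observations with $\iota>n^\alpha$. The latter is binomial with mean $O(n^\alpha)$. Chernoff's bound and a grid of mesh $1/n$ for $\theta$ give (F.3).

Let $m=\lceil An^\alpha\rceil$, with $A$ so large that $np_m\le1/400$, and let $I=\{m+1,\dots,2m\}$. Put

$$a_n=\sqrt n\sum_{i\in I}p_i\asymp n^{\alpha-1/2},\qquad r=1/\lceil a_n^{-1/2}\rceil\asymp n^{-(1-2\alpha)/4}.$$

Then $\sum_{i\in I}\sqrt{p_i}\ge20a_n$. Define

$$c_n(f_{\theta,D})=\begin{cases}\theta^2/2&\text{if }D=\emptyset,\\ \theta^2/2+2a_n&\text{if }\emptyset\ne D\subset I\text{ and }\theta\in r\mathbb Z,\\ +\infty&\text{otherwise.}\end{cases}$$

*The empirical minimizer.* For $D\subset I$ we have $\alpha_n(1_D)\ge-a_n$. So $\hat f$ has $D=\emptyset$, and its parameter $\hat\theta$ is the projection of $-\alpha_n(\xi)$ on $[-1,1]$. Apply the Berry–Esseen theorem to $O(1/r)$ intervals. Since $r\sqrt n\to\infty$,

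$$\mathbb P\big(\operatorname{dist}(\hat\theta,r\mathbb Z)\ge r/4\big)\to\tfrac12\,\mathbb P(|N(0,1)|\le1)>\tfrac13 .$$

*The Gaussian minimizer.* Let $T=\max_{D\subset I}(-B(1_D))$. For large $n$,

$$ET=\sum_{i\in I}\sqrt{\frac{p_i(1-p_i)}{2\pi}}\ge7a_n .$$

The Gaussian Poincaré inequality gives $\operatorname{Var}T\le\sum_{i\in I}p_i=o(a_n^2)$. So $T\ge4a_n$ with probability tending to one. Restricting $\theta$ to $r\mathbb Z$, which contains $\pm1$, costs at most $r^2/8\le a_n$. Hence, with probability tending to one, $\tilde f$ has $D\ne\emptyset$ and its parameter $\tilde\theta$ lies in $r\mathbb Z$.

Since $d(\hat f,\tilde f)\ge|\hat\theta-\tilde\theta|$, every coupling satisfies $\mathbb P(d(\hat f,\tilde f)\ge r/4)\ge1/4$ for large $n$. By (3) and Lemma 2.2, for every $s>0$,

$$1/4\le\mathbb P(\mathcal E_n\ge s)+64\pi\,s\,w(\mathcal F)/r^2 .$$

Taking for $s$ a small multiple of $r^2$ completes the proof. □

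**Remark 5.1.** The following elementary example shows that (1) cannot hold at a polynomial rate under (F.1)–(F.3) with $\varphi_n=n^\alpha$. Let $\mathcal X$ be the disjoint union of the cubes $\{-1,1\}^l$, $l=2,4,8,\dots$, each with a uniformly spread mass $q_l$ proportional to $l^{-(1-\alpha)/\alpha}$. Let $\mathcal F$ consist of the Walsh characters of these cubes, extended by zero. Its $L_1$ bracketing entropy is $O(\varepsilon^{-\alpha/(1-\alpha)})$, so (F.3) holds.

Choose $l$ with $n^2\le2^l<n^4$, and view $\alpha_n$ and $B_n$ as signed measures on that cube. By Parseval's identity, $\|\alpha_n-B_n\|_{\mathcal F}$ is at least the Euclidean distance between their vectors of point masses. On the unsampled points, the vector of $\alpha_n$ has norm at most $n^{-1/2}$. The vector of $B_n$ has squared norm $q_l(1+o_{\mathbb P}(1))$, and its $n$ largest coordinates contribute $o_{\mathbb P}(q_l)$. For every coupling, therefore, with probability tending to one,

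$$\|\alpha_n-B_n\|_{\mathcal F}\ge\tfrac12\sqrt{q_l}\asymp(\log n)^{-(1-\alpha)/(2\alpha)} .$$
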